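# Existence thresholds for conditional inference in minimum information dependence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many dependence parameters can be fitted to $n$ observations when the marginal distributions are removed by conditioning. For canonical statistics of product form the limit has order $n\log n$, and we find its constant. Under independence, the conditional maximum likelihood estimator has a sharp existence threshold given by the arboricity of the interaction hypergraph. The threshold of the pseudo likelihood estimator is given by the degeneracy. Both hold for continuous, discrete and mixed features, and they imply that the pseudo likelihood needs at least twice as many observations. For dependent Gaussian data, the total correlation is shown to enter the first threshold additively.

## 1 Introduction

Conditioning is a standard way of estimating dependence without modeling the marginal distributions. Sei and Yano (2022) developed it for their minimum information dependence model. Their conditional maximum likelihood estimator (CLE) compares the data with all rearrangements of the observed values of the $d$ variables. Their pseudo likelihood estimator (PLE) uses only exchanges of two values of one variable, as in Liang and Qin (2000) and Mukherjee (2016). They showed that CLE exists whenever PLE does, and remarked that existence may fail in high dimensions.

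In this paper, we ask how many more parameters can be fitted by using all rearrangements rather than exchanges alone. When the true variables are independent, the answer is as follows, to first order.

- CLE exists if and only if every set $S$ of at least two variables carries fewer than $2(|S|-1)\,n\log n$ parameters.
- PLE exists if and only if the variables can be removed one at a time so that each removal deletes fewer than $n\log n$ parameters.

We also find the thresholds of the intermediate estimators that rearrange $k$ values at a time. For dependent Gaussian data, each nat of total correlation costs CLE as much as $2n$ parameters.

Sharp existence thresholds are known for logistic regression with independent observations (Cover, 1965; Candès and Sur, 2020). PLE is formally a logistic regression, but it has order $n^2$ strongly dependent rows, so those results do not apply. For Gaussian graphical models, cores and edge counts of the graph appear in the study of the required sample size (Gross and Sullivant, 2018).

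The closest result concerns associative memory. Barnfield et al. (2026) proved that, for $n$ pairs of independent Gaussian vectors in $\mathbb R^p$, the threshold for some bilinear score to rank every true partner first is $p^2=2n\log n$; see also Giorlandino, Goldt and Maillard (2026). Their theorem gives the non-existence half of our Theorem 1 for two Gaussian variables of equal dimension. We use their idea of reserving coordinates to repair exceptional observations. The existence half of Theorem 1 excludes a larger set of scores, and so implies their impossibility result. To our knowledge, the thresholds for several variables, for the pseudo likelihood and for dependent data are new.

Information thresholds of order $\log n$ also govern the recovery of a hidden matching under a known law (Dai, Cullina and Kiyavash, 2023). Our classification of tuples by partitions has a counterpart in the multi-view version of that problem (Wee et al., 2026; Wang and Hu, 2026). Here the matching is known and the score is fitted.

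Section 2 gives the setting, Section 3 states the results, and Section 4 lists remaining problems. The proofs are in Appendix A.

## 2 Model and estimators

### 2.1 Definition

Fix $d\ge2$ and a family $\mathcal E$ of subsets of $[d]=\{1,\dots,d\}$, called *edges*, each of size at least two. The $i$-th variable is represented by a feature vector $x_i\in\mathbb R^{p_i}$ with law $r_i$. The model consists of the densities
$$\exp\Big(\theta^\top h(x)-\sum_i a_i(x_i)-\psi\Big)$$
with respect to $r_1\otimes\dots\otimes r_d$, where $a_i$ and $\psi$ are chosen to make the marginals equal to $r_i$. We take $h=(h_e)_{e\in\mathcal E}$ of product form:
$$h_e(x)=\Big(\prod_{i\in e}x_{i\alpha_i}\Big)_{\alpha\in A_e},\qquad A_e\subset\prod_{i\in e}[p_i].$$
Put $K_e=|A_e|$ and $K=\sum_eK_e$. Coordinates that occur in no statistic are discarded.

Let $x(1),\dots,x(n)$ be i.i.d. with law $P$. For $s\in[n]^d$ write $x[s]=(x_i(s_i))_{i}$. For $\pi\in\mathbb S_n^d$ put
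$$h_*(\pi)=\sum_{t=1}^n h\big(x[\pi_1(t),\dots,\pi_d(t)]\big).$$
For a subgroup $\mathcal G\subset\mathbb S_n^d$ let
$$L_{\mathcal G}(\theta)=e^{\theta^\top h_*(\mathrm{id})}\Big/\sum_{\pi\in\mathcal G}e^{\theta^\top h_*(\pi)}.$$

**Definition 1.** CLE is a maximizer of $L_{\mathbb S_n^d}$. For $2\le k\le n$, $\mathrm{PLE}_k$ is a maximizer of $\prod_{i}\prod_{|T|=k}L_{\mathcal G(i,T)}$, where $\mathcal G(i,T)$ permutes the values of the $i$-th variable within $T\subset[n]$.

The PLE of Sei and Yano is $\mathrm{PLE}_2$. The usual separation criterion (Albert and Anderson, 1984) takes the following form.

**Lemma 1.** *For any of these estimators, let $\mathcal C$ be the cone of $\theta$ such that $\theta^\top h_*(\pi)\le\theta^\top h_*(\mathrm{id})$ for all $\pi$ occurring in its objective. If $\mathcal C=\{0\}$, the estimator exists and is unique. If some $\theta\in\mathcal C$ satisfies one of the inequalities strictly, it does not exist.*

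*Proof.* In the first case the negative log objective is coercive and strictly convex. In the second it decreases strictly in the direction $\theta$ from every point. ∎

### 2.2 Assumptions

Everything except $d$ and $\mathcal E$ may depend on $n$.

**Assumption 1.**

1. Under $r_i$, the coordinates of $x_i$ are independent with mean zero and variance one. For each $q$, their $q$-th absolute moments are bounded uniformly.
2. There is $c\in(0,1/2]$ such that, for all $i\in e\in\mathcal E$, deleting the $i$-th entry from the elements of $A_e$ leaves at most $n^{1-c}$ distinct tuples.
3. $K_e/(n\log n)\to\kappa_e\in[0,\infty)$.

Condition 1 allows standardized Gaussian, binary and Poisson coordinates in any combination. Condition 2 holds, for example, if $A_e$ is a product of sets whose sizes are at least a fixed positive power of $n$. It cannot simply be dropped. If $d=2$, $p_1=1$, $p_2=K$ and the data are Gaussian, then $x_1$ can be interpolated linearly from $x_2$ once $K\ge n$, and CLE does not exist.

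For $i\in S\subset[d]$ put $\kappa(S)=\sum_{e\subset S}\kappa_e$ and $\kappa_i(S)=\sum_{e:\,i\in e\subset S}\kappa_e$. The weighted *fractional arboricity* and *degeneracy* are
$$\operatorname{arb}=\max_{|S|\ge2}\frac{\kappa(S)}{|S|-1},\qquad \operatorname{dgn}=\max_{S\neq\emptyset}\min_{i\in S}\kappa_i(S).$$
We abbreviate "with probability tending to one" to w.h.p.

## 3 Existence thresholds

### 3.1 Independent variables

In this subsection Assumption 1 holds and $P=r_1\otimes\dots\otimes r_d$.

**Theorem 1.** *If $\operatorname{arb}<2$, then w.h.p. CLE exists and is unique. If $\operatorname{arb}>2$, then w.h.p. it does not exist.*

**Theorem 2.** *Fix $k\ge2$. If $\operatorname{dgn}<2(1-1/k)$, then w.h.p. $\mathrm{PLE}_k$ exists and is unique. If $\operatorname{dgn}>2(1-1/k)$, then w.h.p. it does not exist. If $k=k_n\to\infty$, the same statements hold with threshold $2$.*

The existence proofs construct a mixture of rearrangements whose statistic overshoots the observed one. Their ingredients are a tilting of the law of a tuple towards held-out data, an edge-coloring theorem for hypergraphs, and a small-ball estimate.

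For a given large model, the theorems say that PLE needs asymptotically $2\operatorname{dgn}/\operatorname{arb}$ times as many observations as CLE.

**Corollary 1.** *If $\operatorname{arb}>0$ and all edges have at most $d_0$ elements, this ratio lies between $2$ and $2d_0(d-1)/d$.*

*Proof.* Removing variables of smallest weighted degree one at a time gives $\kappa(S)\le(|S|-1)\operatorname{dgn}$. Conversely, $\min_i\kappa_i(S)\le d_0\kappa(S)/|S|\le d_0(1-1/d)\operatorname{arb}$. ∎

**Example 1.** When all $K_e$ are equal, the critical values of $K/(n\log n)$ are as follows.

| Interactions | PLE | $\mathrm{PLE}_n$ | CLE |
|---|---|---|---|
| two variables | $1$ | $2$ | $2$ |
| tree | $d-1$ | $2(d-1)$ | $2(d-1)$ |
| cycle or complete graph | $d/2$ | $d$ | $2(d-1)$ |
| one $d$-way interaction | $1$ | $2$ | $2(d-1)$ |

Thus PLE loses a factor $2$ by moving only two values. It loses a further factor $\operatorname{dgn}/\operatorname{arb}$ by moving only one variable.

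### 3.2 Dependent Gaussian variables

**Assumption 2.** Assumption 1 holds, $\mathcal E$ consists of all pairs, $A_{\{i,j\}}=[p_i]\times[p_j]$, and all $\kappa_e$ are positive. Further, $P=N(0,\Sigma)$, where the diagonal blocks of $\Sigma$ are identity matrices and its eigenvalues are bounded away from zero. The total correlations satisfy
$$\frac{-\frac12\log\det\Sigma_S}{\log n}\to\beta(S)<\infty\qquad(S\subset[d]).$$

Existence is invariant under invertible affine maps of the individual $x_i$. Hence arbitrary means and nonsingular marginal covariances are covered.

**Theorem 3.** *Under Assumption 2, put*
$$\operatorname{ex}(S)=\beta(S)+\kappa(S)/2-(|S|-1).$$
*If $\operatorname{ex}(S)<0$ for all $|S|\ge2$, then w.h.p. CLE exists and is unique. If $\operatorname{ex}(S)>0$ for some $S$, then w.h.p. it does not exist.*

A different measure of dependence governs PLE. For $d=2$, let $\rho_a$ be the canonical correlations. Define $\chi_a\in[0,1)$ by $\chi_a(1+\chi_a)=2\rho_a^2$, and put
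$$J=\sum_a\log\frac{2+\chi_a}{2\sqrt{1-\chi_a^2}}.$$

**Theorem 4.** *Under Assumption 2 with $d=2$, suppose that $(K+nJ)/(n\log n)$ converges. If the limit is below $1$, then w.h.p. PLE exists and is unique. If it is above $1$, then w.h.p. PLE does not exist.*

**Example 2.** Let $d=2$ and $p_1=p_2=p$, with bounded mutual information. The Gaussian maximum likelihood estimator exists once $n>2p$. The thresholds of CLE and PLE are $n\sim p^2/(4\log p)$ and $n\sim p^2/(2\log p)$, respectively. The close agreement of the full and conditional likelihoods, proved by Sei and Yano for fixed models, therefore breaks down in this regime.

## 4 Future directions

We have not treated the critical cases or the width of the transitions. With dependence, our results cover Gaussian data only, and for PLE only two variables. It also remains to determine the accuracy of CLE in the range where PLE does not exist.

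## Appendix A: Proof of the results

### A.1 Preparation: lemmas

Write $|\cdot|$ for the Euclidean norm, and put
$$m=\mathbb E_Ph,\qquad \Gamma=\operatorname{Cov}_Ph,\qquad \bar h=h_*(\mathrm{id})/n.$$
In the independent case $m=0$, and we set $\beta=0$.

We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $\|X\|_{L^q}\le n^{o(1)}a_n$ for each fixed $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Thus $X\prec a_n$ implies $|X|\le n^\varepsilon a_n$ w.o.p. for each $\varepsilon>0$.

A *block* is a vector in one of the spaces $\mathbb R^{p_i}$. For a collection of boundedly many blocks, the *reference measure* is the product of the corresponding $r_i$. Call a random collection *tame* if its density $w$ with respect to this measure satisfies $\mathbb E w^b\le n^C$, under its own law, for constants $b\in(0,1]$ and $C$.

Hölder's inequality bounds the $L^q$ norm under a tame law by $n^{C/q}$ times the $L^{q(1+b)/b}$ norm under the reference measure. Since $q$ is arbitrary, *bounds $\prec$ under the reference measure hold under all tame laws*, uniformly for given $b,C$.

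Tameness is preserved by taking subcollections and independent unions. It is also preserved by joining two copies that share a subcollection and are conditionally independent given it. Indeed, the joint density is $ww'/w_0$, where $w_0$ is the density of the shared part. As $\mathbb Ew_0^{-b}\le1$, Hölder's inequality gives tameness with exponent $b/3$.

Call a covariance matrix *regular* if it has unit diagonal, eigenvalues bounded away from $0$ and $\infty$, and squared Frobenius distance $O(\log n)$ from $I$. The matrix in Assumption 2 is regular, because its eigenvalues $\lambda_j$ are at most $d$ and $-\log\det\Sigma=\sum_j(\lambda_j-1-\log\lambda_j)$.

**Lemma 2.** *Consider centered Gaussian laws with regular covariances.*

*(a) Let $X$ be a constant plus a quadratic form whose matrix has bounded operator norm and squared Frobenius norm $O(\log n)$. Then $X-\mathbb EX\prec1$, and for each $\varepsilon>0$ there is $\delta>0$ with $\Pr(|X-\mathbb EX|>\varepsilon\log n)\le n^{-\delta}$ for large $n$.*

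*(b) The log density ratio of two such laws has this form, with mean $O(\log n)$ under any such law. The laws are tame.*

*(c) For regular $\Sigma',\Sigma''$, we have $|\log\det\Sigma'-\log\det\Sigma''|\le C\sqrt{\log n}\,\|\Sigma'-\Sigma''\|_F$.*

*Proof.* Diagonalization gives $\mathbb Ee^{\tau(X-\mathbb EX)}\le n^{C\tau^2}$ for small $|\tau|$, which proves (a). It also proves (b), since $\log\det\Sigma'$ and $\operatorname{tr}(\Sigma'^{-1}-I)=\sum_j(\lambda_j-1)^2/\lambda_j$ are $O(\log n)$. For (c), differentiate along the segment and use $\operatorname{tr}(\Sigma'-\Sigma'')=0$. ∎

Let $y,y'$ be points of $\prod_i\mathbb R^{p_i}$ assembled from the blocks of a tame collection. Write $y_e\equiv y'_e$ if they use the same blocks on $e$. Call them *disjoint* if they share no block.

**Lemma 3.** *For deterministic vectors $v$ and matrices $M$, the following hold.*

*(a) $v^\top h(y)\prec|v|$ and $h(y)^\top Mh(y')\prec n^{1/2}\|M\|_F$. The factor $n^{1/2}$ can be omitted if $y,y'$ are disjoint.*

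*(b) $h_e(y)^\top h_e(y')=K_e1\{y_e\equiv y_e'\}+O_\prec(n^{1-c/2})$.*

*(c) $|\mathbb Eh(y)|\prec1$, $\|\mathbb Eh(y)h(y)^\top\|_{\rm op}\prec1$ and $\|\mathbb Eh(y)h(y)^\top-I\|_F\prec n^{(1-c)/2}$. For disjoint points, $\|\mathbb Eh(y)h(y')^\top\|_F\prec1$.*

*Proof.* Consider a linear combination of distinct products of boundedly many factors $\zeta$ or $\zeta^2-1$, with at most one factor for each coordinate $\zeta$. Under the reference measure, its $L^q$ norm is at most $C_q$ times the Euclidean norm of its coefficients. This follows by induction on the number of factors: group the terms by their last coordinate and apply Burkholder's inequality.

This bound gives the first and last assertions of (a). The remaining one follows from $|h(y)|\prec n^{1/2}$ and $|Mh(y')|\prec\|M\|_F$.

By Assumption 1(2), each coordinate occurs in $O(n^{1-c})$ statistics. Expand the inner product in (b) into the products above. The constant term is as stated. The other coefficients are nonnegative, are $O(n^{1-c})$, and sum to at most $2^dK$. This proves (b).

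Next expand $h(y)^\top Mh(y)-\operatorname{tr}M$. Each pair of statistics contributes to at most $2^d$ products. A given nonconstant product arises from $O(n^{1-c})$ pairs, because one member must contain a specified coordinate and it then determines the other. The expression is therefore $\prec n^{(1-c)/2}\|M\|_F$. Taking expectations here and in (a), and then suprema over $v$ and $M$, proves (c). ∎

The matrix Chernoff inequality (Tropp, 2012) implies that a sum of independent positive semidefinite matrices of polynomial size, each of norm at most $L$, has norm $O(\|\text{its mean}\|_{\rm op}+L\log^2n)$ w.o.p. We have $p_i=O(n^{1-c})$. After truncation, Lemma 3 therefore gives, w.h.p.,
$$\big\|(h(x(t)))_{t\le n}\big\|_{\rm op}+\big\|(x_i(t))_{t\le n}\big\|_{\rm op}\le n^{1/2+o(1)}.\tag{1}$$

We need a bounded version of $\ell^0_e(y,z)=h_e(y)^\top(h_e(z)-m_e)$, where $z\sim P$ is independent of $y$. Replace it by zero where $|\ell_e^0|>n^{3/5}$, subtract the mean over $z$, and multiply by $1\{h_e(y)^\top\Gamma_{ee}h_e(y)\le K_e+n\}$. Call the result $\ell_e(y,z)$. It depends on $y$ only through $y_e$, and for every $y$,
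$$\mathbb E_z\ell_e=0,\qquad|\ell_e|\le2n^{3/5},\qquad\mathbb E_z\ell_e^2\le K_e+n.\tag{2}$$
Lemma 3(c) gives $\|\Gamma-I\|_F\prec n^{(1-c)/2}$. By Lemma 3(a,b), for points from a tame collection we thus have $\ell_e-\ell^0_e\prec n^{-D}$ for every $D$, and
$$\mathbb E_z[\ell_e(y,z)\ell_{e'}(y',z)]=K_e1\{e=e',\,y_e\equiv y'_e\}+O_\prec(n^{1-c/2}).\tag{3}$$
For disjoint points, the left side is $\prec n^{1/2}$.

Let $\theta_{(i)}$ be $\theta$ with the components for $e\not\ni i$ set to zero. The next proof uses the small-ball method (Koltchinskii and Mendelson, 2015).

**Lemma 4.** *There is $c_1>0$ such that, w.h.p., every $\theta$ in the cone of $\mathrm{PLE}_2$ satisfies $\theta_{(i)}^\top\bar h\ge c_1|\theta_{(i)}|$ for all $i$.*

*Proof.* Let $\varphi(x)$ list the coordinates of $x_i$ and the distinct monomials obtained from $h_e$, $e\ni i$, by deleting the factor from $x_i$. Its dimension is $O(n^{1-c})$. For unit $v$, the variable $v^\top\varphi$ is centered, with variance bounded below and fourth moment bounded above. By the Paley–Zygmund inequality, $P(v^\top\varphi\ge c_0)\ge c_0$ for a constant $c_0>0$.

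The Vapnik–Chervonenkis inequality for half-spaces shows that w.h.p. the empirical frequency is at least $c_0/2$ for all unit $v$. Write $\varphi_t=\varphi(x(t))$, and let $\operatorname{av}$ average over independent uniform indices. Using both $v$ and $-v$, we get $\operatorname{av}|v^\top(\varphi_s-\varphi_{s'})|\ge c_2|v|$ for all $v$. Two applications of this bound, with Jensen's inequality, give
$$\operatorname{av}\big|(\varphi_s-\varphi_{s'})^\top M(\varphi_t-\varphi_{t'})\big|\ge c_2^2\|M\|_F\quad\text{for all }M.$$

Write $\theta_{(i)}^\top h=\varphi^\top M\varphi/2$, where $M$ is symmetric and pairs $x_i$ with the other entries of $\varphi$. Then $\|M\|_F=\sqrt2|\theta_{(i)}|$. Exchanging $x_i(s)$ and $x_i(t)$ lowers $\theta^\top h_*$ by
$$u_{st}=(\varphi_s-\varphi_t)^\top M(\varphi_s-\varphi_t)/2\ge0.$$
The bilinear form above equals $u_{s't}+u_{st'}-u_{st}-u_{s't'}$. Hence
$$c_2^2\|M\|_F/4\le\operatorname{av}u_{st}=2\theta_{(i)}^\top\bar h-\bar\varphi^\top M\bar\varphi .$$
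The sample mean $\bar\varphi$ satisfies $\mathbb E|\bar\varphi|^2=O(n^{-c})$, which completes the proof. ∎

We also use the following theorem of Molloy and Reed (2000), in the form given by Ehard, Glock and Joos (2020, Theorem 2.1). The codegree of two vertices is the number of edges containing both.

**Lemma 5.** *For fixed $R$ and large $D$, the edges of an $R$-uniform hypergraph with degrees at most $D$ and codegrees at most $D^{1/2}$ can be partitioned into at most $D+D^{1-1/(2R)}\log^5D$ matchings.*

### A.2 Tuples with a prescribed mean

The following construction serves both estimators. Take $\nu$ disjoint points $y^1,\dots,y^\nu$, and divide their blocks into *parts* $\omega=(\omega_1,\dots,\omega_R)$. Each part is either one block with law $r_i$ or a complete observation with law $P$. Assume that no $y^j_e$ lies within a single part. Let $\mu$ be the product of the laws of the parts, and put $F(\omega)=\sum_jh(y^j)$.

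Fix positive constants $\lambda$ and $\gamma_e$, and write $\gamma v=(\gamma_ev_e)_e$. Say that $(j,e)$ is *inside* $A\subset[R]$ if the blocks of $y^j_e$ belong to parts in $A$. Put
$$\sigma(A)=\lambda^{-1}\sum_{(j,e)\text{ inside }A}\gamma_e^2\kappa_e .$$
Let $Q$ be a tame law of $\omega$ with the same one-part marginals as $\mu$. Let $f_A$ be the density of its $A$-marginal with respect to that of $\mu$.

**Proposition 1.** *Suppose that, for some $\delta>0$ and all $|A|\ge2$,*
$$Q\big\{f_A>n^{|A|-1-\sigma(A)/2-\delta}\big\}\le n^{-\delta}.\tag{4}$$
*Take mutually independent samples $\omega_a(1),\dots,\omega_a(N)$ of each part and $z_1,\dots,z_{n'}\sim P$, where $N\asymp n$ and $n'/n\to\lambda$. Put $\bar z=\sum_uh(z_u)/n'$.*

*There is $\delta_1>0$ such that, with $\Delta=n^{\delta_1}$, w.h.p. some $R$-partite hypergraph $\mathcal H\subset[N]^R$ has degrees at most $\Delta(1+n^{-\delta_1/3})$, codegrees at most $\log^2n$, at least $N\Delta(1-n^{-\delta_1/3})$ edges, and*
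$$\Big|\frac1{N\Delta}\sum_{s\in\mathcal H}F(\omega[s])-\mathbb E_QF-\nu\gamma(\bar z-m)\Big|=o(1).\tag{5}$$
*Here $\omega[s]=(\omega_a(s_a))_a$.*

*Proof.* **First step: tilting.** Define
$$g(\omega,z)=\frac1{n'}\sum_{j,e}\gamma_e\ell_e(y^j,z),\qquad V(\omega)=\prod_{u=1}^{n'}\{1+g(\omega,z_u)\}.$$
Define $g_A$ and $V_A$ in the same way, using only the pairs inside $A$. By (2), $|g|=O(n^{-2/5})$, $\mathbb E_zV=1$ and $\mathbb E_zV^2\le n^C$ for every $\omega$. In particular, $V>0$ for large $n$.

Let $\mathbf Q$ be the law with density $V$ relative to $Q\otimes P^{n'}$. Its $\omega$-marginal is $Q$. With the $z_u$ held fixed, put $U_A=\mathbb E_Q[V\mid\omega_A]$.

Let $\omega,\omega'\sim Q$ share the parts in $A$ and be conditionally independent given them. Write $g'=g(\omega',z)$. Since $g,g',g_A$ are centered in $z$,
$$\mathbb E_{\mathbf Q}\frac{U_A}{V_A}=\mathbb E\Big(\mathbb E_z\frac{(1+g)(1+g')}{1+g_A}\Big)^{n'}=\mathbb E\Big(1+\mathbb E_z\frac{(g-g_A)(g'-g_A)}{1+g_A}\Big)^{n'}.$$
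The last inner expectation, multiplied by $n'$, is always $O(\log n)$ by (2). It is $\prec n^{-c/2}$ by (3), because removing the denominator costs $O(n^{-2/5}\log n)$. Therefore
$$\mathbb E_{\mathbf Q}[U_A/V_A]=1+O(n^{-c/3}).\tag{6}$$
For $|A|\le1$ we have $V_A=1$. In that case (6) says that $U_A$, which has mean one under $Q\otimes P^{n'}$, has variance $O(n^{-c/3})$.

For fixed $\tau\in(0,1)$, expand $(1+g)(1+g_A)^\tau$ to second order. Equations (2) and (3) give
$$\mathbb E_{\mathbf Q}V_A^\tau\le n^{\tau(1+\tau)\sigma(A)/2+o(1)}.$$
Take $\tau$ small and apply Markov's inequality to this bound and to (6). It follows that $U_A\le n^{\sigma(A)/2+\delta/2}$ outside a set of polynomially small $\mathbf Q$-probability.

Put $W=f_{[R]}V$. Its marginal densities relative to $\mu$ are $W_A=f_AU_A$. Let $\tilde W$ equal $W$ where
$$W_{\{a\}}\le1+n^{-2\delta_1}\quad(a\in[R]),\qquad W_A\le n^{|A|-1-2\delta_1}\quad(|A|\ge2),\tag{7}$$
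and zero elsewhere. The marginal densities $\tilde W_A$ satisfy the bounds in (7) everywhere.

For small $\delta_1$, the conditions (7) fail with $\mathbf Q$-probability at most $n^{-2\delta_1}$. For $|A|\ge2$ this follows from (4) and the bound on $U_A$. For singletons it follows from the variance bound and the inequality $U1\{U>1+\varepsilon\}\le2\varepsilon^{-2}(U-1)^2$, valid for $0<\varepsilon\le1$. Hence, w.h.p. over the $z_u$,
$$\int(W-\tilde W)\,d\mu\le n^{-\delta_1},\qquad\Big|\int W d\mu-1\Big|\le n^{-\delta_1}.\tag{8}$$

**Second step: the tilted mean.** Write $V=1+V^{(1)}+V^{(2)}$, where $V^{(1)}=\sum_ug(\omega,z_u)$. Up to $O_\prec(n^{-D})$ for every $D$, we have $V^{(1)}=F^\top\gamma(\bar z-m)$. Lemma 3(c) gives
$$\mathbb E_z\big|(\mathbb E_QFF^\top-\nu I)\gamma(\bar z-m)\big|^2\le\frac C{n'}\|\mathbb E_QFF^\top-\nu I\|_F^2\|\Gamma\|_{\rm op}\prec n^{-c}.$$

Now take independent $\omega,\omega'\sim Q$, and put $\zeta=n'\mathbb E_z[gg']$. Then $\zeta=O(\log n)$ always, $\zeta\prec n^{-1/2}$, and $F(\omega)^\top F(\omega')\prec n^{1/2}$. Consequently,
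$$\mathbb E_z\big|\mathbb E_Q[V^{(2)}F]\big|^2=\mathbb E\Big[F(\omega)^\top F(\omega')\big\{(1+\zeta/n')^{n'}-1-\zeta\big\}\Big]\prec n^{-1/2}.$$

To account for the truncation, let $w$ be the density of $Q$ relative to the reference measure. We have $\mathbb E_z\mathbb E_Q[V(wV)^b]\le n^C$. By Markov's inequality and (8), the normalization of $W\mu$ is w.h.p. tame with fixed constants. Lemma 3(a), (8) and the Cauchy–Schwarz inequality give
$$\sup_{|v|=1}\int(W-\tilde W)\,v^\top F\,d\mu\le n^{-\delta_1/2+o(1)}.$$
Thus, w.h.p. and in Euclidean norm,
$$\int\tilde WF\,d\mu=\mathbb E_QF+\nu\gamma(\bar z-m)+o(1).\tag{9}$$

**Third step: degrees.** Fix $z_u$ satisfying (8) and (9). Given the samples of the parts, include each $s\in[N]^R$ in $\mathcal H$ independently with probability $\Delta N^{1-R}\tilde W(\omega[s])$. This is at most one by (7).

For disjoint $A,A'\subset[R]$ with $A\ne\emptyset$, put
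$$T_{A,A'}(s_A)=N^{1-|A|-|A'|}\sum_{s_{A'}}\tilde W_{A\cup A'}(\omega[s_A,s_{A'}]).$$
We claim that, for every $\varepsilon>0$, w.o.p. this is at most $n^{-2\delta_1+\varepsilon}$ if $|A|\ge2$, and at most $1+n^{-\delta_1+\varepsilon}$ if $|A|=1$.

For $A'=\emptyset$ the claim follows from (7). For the induction step, write
$$T_{A,A'\cup\{a\}}(s_A)=\sum_{s_a}T_{A\cup\{a\},A'}(s_A,s_a).$$
Given the samples of the other parts, the summands are independent and nonnegative, with total mean $T_{A,A'}(s_A)$. Capping them at $n^{-2\delta_1+\varepsilon/2}$ changes nothing w.o.p., by induction, and does not increase their means. Bernstein's inequality proves the claim.

The conditional mean degrees and codegrees are $\Delta T_{A,[R]\setminus A}$ with $|A|=1$ and $2$, respectively. Chernoff's inequality gives the required bounds.

**Final step: the sample mean.** Let $Y=(N\Delta)^{-1}\sum_{s\in\mathcal H}F(\omega[s])$, whose mean is the left side of (9). Expand $\mathbb E|Y|^2$ over pairs of tuples. Pairs with no common vertex contribute at most $|\mathbb EY|^2$. Hence
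$$\mathbb E|Y-\mathbb EY|^2\le\frac{\int\tilde W|F|^2d\mu}{N\Delta}+\sum_{\emptyset\ne A\subsetneq[R]}N^{-|A|}\,\mathbb E\big[\tilde W(\omega)\tilde W(\omega')|F(\omega)^\top F(\omega')|\big],$$
where $\omega,\omega'\sim\mu$ share exactly the parts in $A$. Since $\tilde W\le n^R$, we may replace the inner products by their w.o.p. bounds at negligible cost. Also,
$$\mathbb E[\tilde W(\omega)\tilde W(\omega')]=\int\tilde W_A^2\,d\mu\le2\sup\tilde W_A.$$

The first term is $\prec\Delta^{-1}$. For $|A|\ge2$ the inner product is $\prec n$, so the term is $\prec n^{-2\delta_1}$ by (7). For $|A|=1$ the inner product is $\prec n^{1-c/2}$ by Lemma 3(b), so the term is $\prec n^{-c/2}$. This proves (5).

The same calculation with $F=1$ shows that $|\mathcal H|/(N\Delta)$ has variance $O(1/n)$. Together with (8), this gives the number of edges. ∎

### A.3 Proof of existence in Theorems 1–4

We choose a small constant $\eta>0$ and a large integer $G$. Divide the observations into $G$ folds of size $N=\lfloor(n-n/\log^2n)/G\rfloor$ and a remainder of size $n_0\sim n/\log^2n$. Folds are indexed modulo $G$.

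The mean of $h$ over all folds differs from $\bar h$ by $o_P(1)$, since the expected squared distance is $O(Kn_0/n^2)$. Also, $|\bar h|=O_P(\sqrt{\log n})$.

**Conditional likelihood.** Suppose $\operatorname{ex}(S)<0$ for all $|S|\ge2$. Take $\nu=1$, let the parts be the $d$ blocks, and put $\gamma_e=1+\eta|e|$. Take $Q=P$ in Theorem 1, and
$$Q=N\big(0,\,I+(1+2\eta)(\Sigma-I)\big)$$
in Theorem 3. In both cases $\mathbb E_Qh=\gamma m$. Condition (4) holds with $\lambda=1-d/G$ for small $\eta$ and large $G$; in the Gaussian case this uses Lemma 2.

For each $g\in[G]$, apply Proposition 1 with the $i$-th variable taken from fold $g+i$, and with the other $G-d$ folds as the $z_u$. We obtain hypergraphs $\mathcal H_g$. Each fold serves as $z$-data equally often, so w.h.p.
$$\frac1{GN\Delta}\sum_g\sum_{s\in\mathcal H_g}h(x[s])=\gamma\bar h+o(1).\tag{10}$$

By Lemma 5, each $\mathcal H_g$ splits into the same number $D=\Delta(1+O(n^{-\delta_2}))$ of possibly empty matchings, for some $\delta_2\in(0,\delta_1/3)$. Different $\mathcal H_g$ use different values of each variable. Hence the union of their $j$-th matchings is a partial rearrangement. It leaves $n_0+n_j$ values of each variable unused, and the average of $n_j$ over $j\in[D]$ is $O(n^{1-\delta_2})$.

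Complete it by matching the unused values uniformly at random. By multilinearity, the expected contribution of the completion to $h_*$ is $(n_0+n_j)h(\bar x^j)$, where $\bar x^j_i$ is the mean of the unused values of variable $i$.

W.h.p. the sum of $x_i$ over the remainder has norm at most $n^{1-c/2}$. Together with (1), this gives
$$|\bar x_i^j|\le n^{o(1)}\big(n^{-c/2}+\sqrt{n_j/n}\big).$$
Since $|h_e(\bar x^j)|\le\prod_{i\in e}|\bar x_i^j|$ and $|e|\ge2$, we get $|h(\bar x^j)|\le n^{o(1)}(n^{-c}+n_j/n)$. The average of this bound over $j$ tends to zero.

Finally, $GN\Delta/(nD)=1+O(1/\log^2n)$. By (10), the convex hull of $\{h_*(\pi)/n\}$ therefore contains a point $\gamma\bar h+o(1)$. The cone of CLE is contained in that of $\mathrm{PLE}_2$. By Lemma 4, a unit vector $\theta$ in it would satisfy
$$o(1)\ge\theta^\top(\gamma\bar h-\bar h)=\eta\sum_i\theta_{(i)}^\top\bar h\ge\eta c_1.$$
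So the cone is $\{0\}$ w.h.p.

**Pseudo likelihood under independence.** The cones decrease with $k$, so it suffices to treat fixed $k$. Suppose $i\in S$ and $\kappa_i(S)<2(1-1/k)$. We show that, w.h.p., any $\theta$ in the cone that is supported on edges within $S$ has $\theta_{(i)}=0$. If $\operatorname{dgn}<2(1-1/k)$, we can then start from $S=[d]$ and remove the variables one by one, obtaining $\theta=0$.

Retain only the edges with $i\in e\subset S$. Let the parts be $k$ complete observations. For $j$ modulo $k$, let $y^j$ take its $i$-th block from part $j+1$ and its other blocks from part $j$. Put $Q=P^k$, $\gamma_e=1+\eta$ and $\lambda=1-k/G$.

Up to the factor $(1+\eta)^2/\lambda$, the quantity $\sigma(A)$ equals $k\kappa_i(S)$ for $A=[k]$, and is at most $(|A|-1)\kappa_i(S)$ for other nonempty $A$. Thus (4) holds for small $\eta$ and large $G$.

Apply Proposition 1 to folds $g+1,\dots,g+k$, with the other folds as the $z_u$. Each $s\in\mathcal H_g$ specifies a $k$-cycle $\pi_s$ of variable $i$. The degree and edge bounds imply
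$$\sum_{v}(\deg(v)/\Delta-1)^2=O(n^{1-\delta_1/3}).$$
Let $\bar h_g$ be the mean of $h$ over fold $g$. By (1) and (5),
$$\frac1{N\Delta}\sum_{s\in\mathcal H_g}\{h_*(\mathrm{id})-h_*(\pi_s)\}=\sum_{a=1}^k\bar h_{g+a}-k(1+\eta)\bar z_g+o(1).\tag{11}$$
The average over $g$ is $-k\eta\bar h+o(1)$. Hence $\theta_{(i)}^\top\bar h\le o(1)|\theta_{(i)}|$, and Lemma 4 gives $\theta_{(i)}=0$.

**Pseudo likelihood under dependence.** For Theorem 4, use canonical coordinates. We define a Gaussian law $Q_\eta$ for two observations $x,x'$. Different canonical pairs are independent, as are the unpaired coordinates. The covariance of $(x_{1a},x_{2a},x'_{1a},x'_{2a})$ is
$$\begin{pmatrix}C_a&C_a'\\C_a'&C_a\end{pmatrix},\qquad C_a=\begin{pmatrix}1&\rho_a\\\rho_a&1\end{pmatrix},\quad C'_a=\begin{pmatrix}\chi_a&(1+\eta)\rho_a\\(1+\eta)\rho_a&\chi_a\end{pmatrix}.$$

At $\eta=0$ the eigenvalues are $1-\chi_a$, twice, and $1+\chi_a\pm2\rho_a$. The last two have product $1-\chi_a^2$. Since $\chi_a\le\rho_a$, the covariance is regular for small $\eta$. The identity $1-\rho_a^2=(1-\chi_a)(2+\chi_a)/2$ shows that the mutual information of $x$ and $x'$ under $Q_0$ is $J$. By Lemma 2(c), it is $J+O(\eta\log n)$ under $Q_\eta$.

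If $\lim(K+nJ)/(n\log n)<1$, Lemma 2 now gives (4) for the preceding construction with $k=2$ and $Q=Q_\eta$. As $\mathbb E_QF=2(1+\eta)m$, equation (11) and its conclusion remain valid. ∎

### A.4 Proof of non-existence in Theorems 1–4

We set $\theta_e=0$ whenever $\kappa_e=0$ and discard these edges.

**First step: spare coordinates.** Following Barnfield et al. (2026), we set aside some coordinates for a final correction. Call them *spare* and the others *main*. We require that $h_e$ has $(1-o(1))K_e$ statistics in the main coordinates alone, and $n^{1-o(1)}$ in the spare coordinates alone.

In the independent case, declare each coordinate spare independently with probability $1/\log n$. Both counts have variance $O(K_en^{1-c})$, so a suitable choice exists. Fix one.

In the Gaussian case, choose in each block the $\lfloor p_i/\log n\rfloor$ coordinates whose rows of $\Sigma-I$ are shortest, using canonical coordinates for Theorem 4. These rows have total squared length $O(1)$. By the Schur complement formula, deleting them changes each total correlation by $O(1)$. It also changes $J$ by $O(1)$, since the summands of $J$ are $O(\rho_a^2)$.

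**Lemma 6.** *Let $B\subset[n]$ be determined by the main coordinates, with $|B|\le n^{1-\delta}$ w.h.p. for some $\delta>0$. There is $\delta_3>0$ such that, w.h.p., some vector $v=(v_e)$ satisfies*
$$v_e^\top h_e(x[s])=1\{s\text{ is constant on }e\text{ with value in }B\}+O(n^{-\delta_3})\tag{12}$$
*uniformly in $e$ and $s\in[n]^d$.*

*Proof.* Let $w$ and $w_0$ be the densities of an observation and of its main coordinates. The Cauchy–Schwarz inequality gives $\mathbb E(w/w_0)^{b/2}\le n^C$. Condition on all main coordinates. The spare parts of the observations are independent, and by Markov's inequality they are w.h.p. all tame with common constants. Lemma 3 thus applies conditionally to the spare statistics $h''_e$.

Let $K_e''$ be their number. Put $v_e=\sum_{t\in B}h''_e(x(t))/K''_e$, padded with zeros. By Lemma 3(b), the terms with $t$ among the entries of $s$ give the indicator in (12), with error $O_\prec(n^{-c/2})$.

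The sum of the other vectors $h_e''(x(t))$ is conditionally independent of $x[s]$. Its norm is $\prec|B|+\sqrt{|B|n}$, by Lemma 3(c) for the mean and Burkholder's inequality in each coordinate. By Lemma 3(a), it contributes $O_\prec(n^{-\delta/2})$. A union bound over $s$ completes the proof. ∎

Whenever we use Lemma 6, we put $L=n^{\delta_3/2}$. Except in terms involving $v$, the symbols $h,m,\bar h,P$ now refer to the main coordinates.

**Second step: tail bounds.** Put $\xi=\bar h-m$. Let $I\subset[n]$ have bounded size, and let $s\in I^d$. Lemma 3 gives
$$\xi_e^\top h_e(x[s])=\frac{K_e}n1\{s\text{ is constant on }e\}+\frac1n\sum_{t\notin I}\ell_e(x[s],x(t))+O_\prec(n^{-c/2}).$$
Given the observations in $I$, the summands are independent, centered and $O(n^{-2/5})$, and (3) gives their covariances. In particular, $\xi_e^\top h_e(x[s])\prec1$.

Add the sums over $t\notin I$ for several distinct pairs $(e,s_e)$, and let $\kappa_*$ be the total of their weights $\kappa_e$. For fixed $\tau$, the conditional moment generating function of the result at $\tau$ is w.o.p. at most $n^{\tau^2\kappa_*/2+o(1)}$. This has two consequences.

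First, for each $\varepsilon>0$, outside an event of polynomially small probability,
$$|\xi_e^\top h_e(x(t))-\kappa_e\log n|\le\varepsilon\log n\quad\text{for all }e.\tag{13}$$

Second, let $Y$ be a sum of terms $\xi_e^\top h_e(x[s])$ over distinct pairs $(e,s_e)$ with $s\in I^d$ and $s_e$ nonconstant, of total weight $\kappa_*$. Let $\Lambda$ be a function of the observations in $I$ with $\mathbb Ee^\Lambda\le1$. Then, for fixed $a>0$,
$$\Pr\{\Lambda+Y>(\kappa_*/2+a)\log n\}\le n^{-a+o(1)}.\tag{14}$$

**Third step: the conditional likelihood.** Choose an inclusion-minimal nonempty $S$ with $\operatorname{ex}(S)>0$, and retain only the edges within $S$. They connect $S$. This is clear in the Gaussian case. In the independent case, a separation into $S_1,S_2$ would give $\operatorname{ex}(S)=\operatorname{ex}(S_1)+\operatorname{ex}(S_2)-1<0$.

For $T\subset S$, let $w_T$ be the density of $x_T$ relative to the reference measure. For $s\in[n]^S$ define
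$$H(s)=\log w_S(x[s])+\sum_{e\subset S}\xi_e^\top h_e(x[s]).$$
In both cases, $H$ is a linear combination of the canonical statistics plus an additive function. Also, $H(s)\prec1$.

A nonconstant $s$ partitions $S$ into its level sets. Call this partition $\mathcal P$. Let $Y(s)$ be the sum of $\xi_e^\top h_e(x[s])$ over the edges not contained in a level set. Its weight is $\kappa_*=\kappa(S)-\sum_{T\in\mathcal P}\kappa(T)$. Put
$$\Lambda(s)=\log w_S(x[s])-\sum_{T\in\mathcal P}\log w_T(x[s]).$$
The density of $x[s]$ is $\prod_{T\in\mathcal P}w_T$, so $\mathbb Ee^{\Lambda(s)}=1$.

Put into $B$ every $t$ that violates (13), or for which $|\log w_T(x(t))-\beta(T)\log n|>\varepsilon\log n$ for some $T$. Also put into $B$ all entries of each nonconstant $s$ with
$$\Lambda(s)+Y(s)>(\kappa_*/2+|\mathcal P|-1+\varepsilon)\log n.$$
There are at most $n^{|\mathcal P|}$ tuples with a given partition. By (13), (14) and Lemma 2, w.h.p. $|B|\le n^{1-\delta}$ for some $\delta>0$.

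If a nonconstant $s$ has no entry in $B$, then
$$\Phi_0(s):=\frac1{|S|}\sum_{i\in S}H(s_i,\dots,s_i)-H(s)\ge\Big\{\operatorname{ex}(S)-\sum_{T\in\mathcal P}\operatorname{ex}(T)-O(\varepsilon)\Big\}\log n.$$
By minimality of $S$, the expression in braces is positive for small $\varepsilon$. With $v$ from Lemma 6, put
$$\Phi(s)=\Phi_0(s)+L\sum_{e\subset S}\Big\{\frac1{|e|}\sum_{i\in e}v_e^\top h_e(x(s_i))-v_e^\top h_e(x[s])\Big\}.$$

By (12), each term in braces is nonnegative up to $O(n^{-\delta_3})$. Suppose a nonconstant $s$ has an entry in $B$. By connectedness, some edge meets that level set without being contained in it. The term for this edge is at least $1/d-O(n^{-\delta_3})$. After multiplication by $L$, it dominates $|\Phi_0(s)|\le n^{o(1)}$.

Thus, w.h.p., $\Phi(s)>0$ for every nonconstant $s$, and $\Phi(s)=0$ for constant $s$. Moreover, $\Phi(s)=\sum_ib_i(s_i)-\theta^\top h(x[s])$ for some $\theta$ and functions $b_i$. Summing over the rows of a rearrangement gives $\theta^\top h_*(\pi)\le\theta^\top h_*(\mathrm{id})$. The inequality is strict unless the $\pi_i$, $i\in S$, coincide. By Lemma 1, CLE does not exist.

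**Final step: the pseudo likelihood.** For Theorem 2 with fixed $k$, choose $S$ with $\kappa_i(S)>2(1-1/k)$ for all $i\in S$. Retain only the edges within $S$, so that moves of other variables have no effect.

Consider a cycle $\pi$ of length $l\in\{2,\dots,k\}$ on a variable $i\in S$. Let $Y$ be the sum of $\xi_e^\top h_e$ over its $l$ new rows and all $e\ni i$. Its weight is $l\kappa_i(S)$. Put into $B$ the observations violating (13), and the entries of every such cycle with
$$Y>\{l\kappa_i(S)/2+l-1+\varepsilon\}\log n.$$
By (13) and (14), Lemma 6 applies. For cycles avoiding $B$ and small $\varepsilon$,
$$\xi^\top\{h_*(\mathrm{id})-h_*(\pi)\}\ge\{l\kappa_i(S)/2-(l-1)-O(\varepsilon)\}\log n>0.$$

Replacing $\xi$ by $\theta=\xi+Lv$ changes these margins by $o(1)$. For cycles meeting $B$, it adds at least $L-o(1)$ to a margin of absolute value at most $n^{o(1)}$. All margins are then positive. They add over disjoint cycles, so $\mathrm{PLE}_k$ does not exist.

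For $k\to\infty$, choose $S$ with all $\kappa_i(S)>2$. For $t\ne t'$, let $y$ take block $i$ from $x(t')$ and the other blocks from $x(t)$. Put into $B$ the observations violating (13), and both $t$ and $t'$ whenever
$$\xi_{(i)}^\top h(y)>(\kappa_i(S)/2+1+\varepsilon)\log n.$$
The same argument gives $\theta=\xi+Lv$ with
$$2\theta_{(i)}^\top h(y)<\theta_{(i)}^\top\{h(x(t))+h(x(t'))\}$$
for all $i\in S$ and $t\neq t'$. Summation shows that every nontrivial permutation of a variable in $S$ strictly lowers $\theta^\top h_*$. Lemma 1 applies again.

For Theorem 4, let $\Lambda(x,x')=\log(dQ_0/dP^2)$, with $Q_0$ from Section A.3. For the $a$-th canonical pair, the off-diagonal block of the precision matrix of $Q_0$ is
$$-\frac{\rho_a}{1-\chi_a^2}\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Hence, for some $\theta^*$ and some function $f$,
$$\Lambda(x,x')=\theta^{*\top}\{h(x_1,x_2')+h(x_1',x_2)\}+f(x)+f(x').$$
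An exchange between $x$ and $x'$ therefore lowers $\theta^{*\top}h_*$ by
$$\tfrac12\Lambda(x,x)+\tfrac12\Lambda(x',x')-\Lambda(x,x').$$

Both exchanged points have mean statistic $m$ under $Q_0$. It follows that $\mathbb E_P\Lambda(x,x)=\mathbb E_{Q_0}\Lambda=J$. By Lemma 2, the three terms above are $\prec1$, and $|\Lambda(x,x)-J|\le\varepsilon\log n$ outside an event of polynomially small probability.

Put into $B$ the observations violating this bound or (13). Also put into $B$ the pairs with $\Lambda+Y>(\kappa_{\{1,2\}}+1+\varepsilon)\log n$, where $Y$ is the sum defined above for $l=2$. Since $\mathbb E_{P^2}e^\Lambda=1$, (14) shows that Lemma 6 applies.

For pairs avoiding $B$, the margin of $\theta^*+\xi$ is at least
$$J+\{\kappa_{\{1,2\}}-1-O(\varepsilon)\}\log n.$$
This is at least a positive multiple of $\log n$ when the limit in Theorem 4 exceeds one and $\varepsilon$ is small. Adding $Lv$ makes all margins positive, as before. By Lemma 1, PLE does not exist. ∎
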